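# LIMITS OF STABILITY OF INTERACTIVE OPTIMIZATION UNDER DEPENDENT ERRORS OF THE DECISION-MAKER

Claude

*Autonomous unpublished manuscript*

## FOREWORD

This paper studies the search for a most preferable point of the unit ball in $\mathbb R^n$ by pairwise comparisons. The true preference is continuous, convex and without plateaus. Each fixed pair is compared wrongly with probability at most $p$, but the errors are persistent and may depend on one another arbitrarily. The required accuracy $\varepsilon\le 1/32$ is defined through the preference relation alone.

If the answers are transitive, the least possible probability of failure is, up to absolute constants, $\min\{1,pN\}$, where $N=n\ln(1+1/(n\varepsilon^2))$. Without transitivity we determine this probability within a factor $O(\ln 2n)$, and for $n\ge\varepsilon^{-3}$ we find its exact order, $\min\{1,p\,\varepsilon^{-2}\ln n\}$. The lower bounds allow any number of comparisons. The upper bounds use a number polynomial in $n$, $N$ and $1/p$.

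**Contents**

1. Introduction
2. The basic example: a transitive decision-maker
3. Generalization of the example to nontransitive answers
4. Stability analysis

References

## 1. INTRODUCTION

The errors of a decision-maker (DM) often have a common cause. Suppose, for example, that a design $x$ in the unit ball should minimize the worst of $k$ criteria,

$$u(x)=\max_{i\le k}(-\sigma_ix_i),\qquad 2\le k\le n,$$

where the signs $\sigma_i=\pm1$ are unknown to the analyst. The DM overlooks one criterion, chosen at random, for the whole session. This changes the value of a given design with probability at most $1/k$, so each comparison is wrong with probability at most $2/k$. Yet no questioning reveals the overlooked sign. For some choice of the signs, a method therefore ends with $u(x)\ge0$ with probability at least $1/2$, although the optimum is $-1/\sqrt k$.

Mikhalevich [14] describes errors by replacing the true relation with a random relation $R_e$ and bounding the probability of a wrong answer on each pair. According to his stability theorems, random search tolerates error probabilities below $1/2$. The argument uses the mean of a step conditional on the past, so it treats errors as drawn afresh. We determine how much stability remains, for the best possible method, when only the bound on each pair is kept.

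Let $D$ be the closed unit ball of $\mathbb R^n$, and let $B(z,r)$ denote a closed ball. The true preference is given by a function $u$, smaller values being better. Let $\mathcal U$ be the class of continuous quasiconvex functions on $\mathbb R^n$ for which no $x$ is interior to $\{y:u(y)\le u(x)\}$. It contains every convex function with a unique minimizer. For $u\in\mathcal U$ we fix a Borel choice of unit *support functionals* $l(x)$, so that

$$(l(x),y-x)\ge0\quad\text{whenever } u(y)\le u(x). \tag{1}$$

A point $x\in D$ is **$\varepsilon$-optimal** if $D$ contains no closed ball of radius $\varepsilon$ all of whose points are strictly better than $x$. In that case some point of $D$ within $2\varepsilon$ of a minimizer on $D$ is no better than $x$. Hence the level-set optimality gap of [19] is at most $2\varepsilon$, and for a 1-Lipschitz $u$ we have $u(x)-\min_Du\le2\varepsilon$.

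A **$p$-distortion** of $u$ is a random complete relation $R_e$ on $\mathbb R^n$, jointly measurable in the pair and the random outcome, with the following property. For every fixed pair, its answer (better, worse or indifferent) differs from that of $u$ with probability at most $p$. The relation is drawn once and then answers all questions. The distortion is **transitive** if all its realizations are transitive. An example is a DM drawn from a population of consistent individuals in which each true comparison is supported by a share of at least $1-p$.

A method knows $n,\varepsilon,p$ and may use randomness independent of $R_e$. It asks finitely many comparisons anywhere in $\mathbb R^n$ and returns a point of $D$. It *fails* if this point is not $\varepsilon$-optimal. Let $F(n,\varepsilon,p)$ be the infimum over methods of the worst probability of failure over all $u\in\mathcal U$ and all $p$-distortions. Define $F_{\rm tr}$ in the same way for transitive distortions.

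Throughout, $0<\varepsilon\le1/32$, $0<p\le1$, and

$$N=n\ln\Big(1+\frac1{n\varepsilon^2}\Big)\le\varepsilon^{-2}.$$

The letters $c,C$ denote positive absolute constants, which may change from line to line. Theorems 1–3 give

$$\tfrac12\min\{1,\,cpN\}\ \le\ F_{\rm tr}\ \le\ CpN, \tag{2}$$

$$\tfrac12\min\{1,\,cpN\ln(2+n\varepsilon^2)\}\ \le\ F\ \le\ CpN\ln(2n). \tag{3}$$

Call an error rate tolerable if a failure probability of $1/3$ can be guaranteed. For a transitive DM the largest tolerable rate is of order $1/N$, for all $n$ and all $\varepsilon\le1/32$. In particular, a rate of order $\varepsilon^2$ is tolerable in every dimension. For a general DM and $n\ge\varepsilon^{-3}$, the largest tolerable rate is of order $\varepsilon^2/\ln n$. Thus no fixed positive rate of nontransitive errors is tolerable in all dimensions, even for $\varepsilon=1/32$.

Work on optimization from noisy comparisons since [14] also assumes fresh errors [6, 11, 17]. Persistent errors have been studied in sorting and ranking, with independence between different pairs [5, 10]. Arbitrary errors of small measure under a given distribution have been studied in classification [2, 21].

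We know of no earlier minimax bounds for the present model. A guarantee can be obtained from any method for exact comparisons by adding $p$ to its failure probability for every question. Scheinberg and Xiong [19] use about $n/\varepsilon^2$ comparisons, under additional regularity assumptions, so this argument gives about $pn/\varepsilon^2$. The upper bounds above improve on it by a factor of order $n$ and $n/\ln 2n$, respectively, or more.

## 2. THE BASIC EXAMPLE: A TRANSITIVE DECISION-MAKER

Both lower bounds come from one relation that is a plausible distortion of two different preferences.

**Lemma 1.** Let $u_a\in\mathcal U$ depend on a parameter $a$. Let $(a,a')$ be a random pair with the same law as $(a',a)$, and let $R_e=R_e(a,a')=R_e(a',a)$. Suppose that $u_a$ and $u_{a'}$ never have a common $\varepsilon$-optimal point, and that conditionally on $a$ the relation $R_e$ is a $p_1$-distortion of $u_a$. Then $F\ge\frac12\min\{1,p/p_1\}$. If $R_e$ is transitive, the same bound holds for $F_{\rm tr}$.

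*Proof.* By symmetry, the output of a method is $\varepsilon$-optimal for $u_a$ and for $u_{a'}$ with equal probabilities. These events are disjoint, so for some $a$ the method fails with probability at least $1/2$. If $p<p_1$, use $R_e$ with probability $p/p_1$ and the true relation otherwise. ∎

The functions $u_a$ are built from nested tests, in the tradition of Nemirovski and Yudin [15]. Choose $k$ disjoint blocks of $d$ coordinates, with $kd\le n$, and go through the blocks cyclically $r$ times. This gives $L=kr$ *levels*. Write $x^{[i]}\in\mathbb R^d$ for the block of $x$ used at level $i$, and put

$$b_i=\frac{9^{-\lfloor(i-1)/k\rfloor}}{2\sqrt k},\qquad \lambda_1=1,\qquad \lambda_{i+1}=\frac{\lambda_ib_i}{32}.$$

We shall always have $b_L\ge8\varepsilon$.

The parameter $a=(a_1,\dots,a_L)$ consists of unit vectors of $\mathbb R^d$. Let $m_i$ be the sum of $b_ja_j$ over the levels $j\le i$ that use the same block as $i$. Let $m=m(a)\in\mathbb R^n$ have the blocks $m_{L-k+1},\dots,m_L$ and zeros elsewhere. Then $\|m\|$ and all $\|m_i\|$ are at most $9/16$. Define

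$$U_0(x)=3\max\{0,\|x\|-1\},\qquad U_i(x)=\max\big\{U_{i-1}(x),\ \lambda_i(\|x^{[i]}-m_i\|-b_i/4)\big\},$$

$$u_a(x)=\max\{U_L(x),\ \lambda_{L+1}\|x-m\|\}.$$

The function $u_a$ is convex and 3-Lipschitz, and $U_i$ depends only on $a_1,\dots,a_i$. We say that $x$ *passes test $i$* if $\|x^{[i]}-m_i\|\le b_i/2$.

Two elementary facts will be needed. For a unit vector $s$, expanding the square shows that

$$\|z-s\|\le\tfrac12\quad\Longrightarrow\quad (z,s)\ge\tfrac{\sqrt3}2\|z\|>0. \tag{4}$$

If $s$ is uniform on the unit sphere of $\mathbb R^d$, $z\neq0$ and $0\le t<1$, then [3]

$$P\{(z,s)\ge t\|z\|\}\le e^{-dt^2/2}. \tag{5}$$

**Lemma 2.**

(a) For $0\le i\le L$ we have $U_i\le u_a\le\max\{U_i,3\lambda_{i+1}\}$.

(b) If $x$ fails test $i$, then $U_i(x)>8\lambda_{i+1}$.

(c) The ball $B(m,\varepsilon)$ lies in $D$, and $u_a(x)=\lambda_{L+1}\|x-m\|$ on it. The point $m$ is the unique minimizer, and all $\varepsilon$-optimal points lie in this ball.

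(d) For fixed $x,a_1,\dots,a_{i-1}$ and uniformly random $a_i$, the point $x$ passes test $i$ with probability at most $q=\min\{1/2,e^{-3d/8}\}$.

*Proof.* (a) Every term introduced after $U_i$ is at most $\lambda_{i+1}(\|x\|+1)$. This is at most $3\lambda_{i+1}$ for $\|x\|\le2$, and at most $U_0(x)$ for $\|x\|\ge2$.

(b) The $i$-th term exceeds $\lambda_ib_i/4=8\lambda_{i+1}$.

(c) On the ball, $\|x\|<1$ and $\|x^{[i]}-m_i\|\le\varepsilon+b_i/8\le b_i/4$, so $U_L=0$. An $\varepsilon$-optimal point therefore satisfies $u_a(x)\le\lambda_{L+1}\varepsilon$. The remaining claims follow from $u_a(x)\ge\lambda_{L+1}\|x-m\|$.

(d) Passing means $\|z-a_i\|\le1/2$ for a fixed $z$. Apply (4), together with symmetry for the bound $1/2$ and with (5) for the other bound. ∎

**Theorem 1.** For all $n\ge1$ and $\varepsilon\le1/32$,

$$F_{\rm tr}\ge\tfrac12\min\{1,cpN\}.$$

This holds even if $u$ is convex and infinitely differentiable and every realization of $R_e$ has a continuous utility function.

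*Proof.* Take

$$d=1,\qquad k=\min\{n,\lfloor(16\varepsilon)^{-2}\rfloor\},\qquad r=1+\Big\lfloor\log_9\frac1{16\varepsilon\sqrt k}\Big\rfloor .$$

Then $b_L\ge8\varepsilon$. If $n\ge(16\varepsilon)^{-2}$, we have $L\ge\varepsilon^{-2}/512$. Otherwise $k=n$ and $N\le n\ln(1+256\cdot81^r)\le10L$. In both cases $L\ge N/512$.

Choose the signs $a$ uniformly, and independently choose a uniform level $i$. Put $a'_j=a_j$ for $j<i$ and $a'_i=-a_i$, and choose the later signs of $a'$ afresh. The law of $(a,a')$ is symmetric, and

$$\|m(a)-m(a')\|\ge2b_i-2b_i/8\ge8\varepsilon .$$

Write $u=u_a$, $v=u_{a'}$ and $\kappa=\lambda_{L+1}\varepsilon$. Let $\tilde u,\tilde v$ be their convolutions with a smooth radial probability density supported in $B(0,\kappa/3)$ and positive near $0$. These functions are smooth and convex, and $u\le\tilde u\le u+\kappa$, $v\le\tilde v\le v+\kappa$.

Near $m(a)$, the function $\tilde u$ is a smoothed multiple of the distance to $m(a)$. Hence $m(a)$ is its unique minimizer and $\tilde u\in\mathcal U$. On $B(m(a),\varepsilon)$ we have $\tilde u\le2\kappa$, so the $\varepsilon$-optimal points of $\tilde u$ lie in $B(m(a),2\varepsilon)$. The same reasoning applies to $\tilde v$. Thus the two functions have no common $\varepsilon$-optimal point.

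Let $R_e$ be the order given by $\min\{\tilde u,\tilde v\}$. It is transitive and symmetric in $a,a'$. Fix $a$ and $x$. We claim that

$$P\{\tilde v(x)<\tilde u(x)\mid a\}\le3/L. \tag{6}$$

Let $j$ be the least index in $\{0,\dots,L\}$ with $u(x)>4\lambda_{j+1}$, and let $j=L+1$ if there is none.

If $i>j$, then $u>3\lambda_{j+1}$ throughout $B(x,\kappa/3)$. By Lemma 2(a), $u=U_j\le v$ on this ball. Therefore $\tilde u(x)\le\tilde v(x)$.

If $i\le j$, then $u(x)\le4\lambda_j$, and $\tilde v(x)<\tilde u(x)$ implies $v(x)<5\lambda_j$. By Lemma 2(b), $x$ must then pass all tests $1,\dots,j-1$ of $a'$. For $i\le j-1$ this has probability at most $2^{-(j-1-i)}$, by Lemma 2(d). These bounds sum to at most 2, and the case $i=j$ contributes at most 1. This proves (6).

An error on $(x,y)$ requires $\tilde v<\tilde u$ at $x$ or at $y$. Hence Lemma 1 applies to the smoothed functions with $p_1=6/L$. ∎

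## 3. GENERALIZATION OF THE EXAMPLE TO NONTRANSITIVE ANSWERS

In Section 2 the difference between two preferences was hidden at a random level. In high dimension it can also be hidden at a random *angular scale*. We shall arrange that a given pair is sensitive, in effect, to boundedly many levels and boundedly many scales.

Let $d\ge3$ and $J=\frac12\ln d$. Given a unit vector $s\in\mathbb R^d$, choose a uniform unit vector $w\perp s$. Independently choose $\tau$ with $\ln\tau$ uniform on $[-J,0]$, and put

$$s'=\frac{(1-\tau^2)s+2\tau w}{1+\tau^2}. \tag{7}$$

This is a unit vector at angle $2\arctan\tau$ from $s$. If $s$ is uniform, then $(s,s')$ and $(s',s)$ have the same law.

**Lemma 3.** For every fixed $s$, every $z\in\mathbb R^d$ and every affine function $h$,

(a) $P\big\{\|z-s'\|\le\min(1/2,\|z-s\|)\big\}\le2/J$;

(b) $P\big\{\operatorname{sign}h(s')\ne\operatorname{sign}h(s),\ |h(s')|\le|h(s)|\big\}\le6/J$.

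*Proof.* With $A=(z,s)$ and $B=(z,w)$, we have

$$(z,s'-s)=\frac{2\tau(B-\tau A)}{1+\tau^2}. \tag{8}$$

(a) On the event in question, (8) is nonnegative, so $A\le B/\tau$. Substitution in (7) gives $(z,s')\le B/\tau$. By (4), $(z,w)\ge\tau\sqrt3\|z\|/2>0$. By (5), applied in $s^\perp$, the probability of this for a given $\tau$ is at most $e^{-3(d-1)\tau^2/8}\le e^{-d\tau^2/4}$. Its average over $\tau$ is at most

$$\frac1J\int_1^\infty e^{-t^2/4}\,\frac{dt}t\le\frac2J .$$

(b) Let $z$ be the gradient of $h$, and let $H=|h(s)|$. On the event in question, $H>0$ and $H\le|h(s')-h(s)|\le2H$. By (8),

$$H/2\le\tau|B-\tau A|\le2H .$$

Fix $w$. If $\tau|A|\le|B|/2$, this forces $\tau|B|\in[H/3,4H]$. If $\tau|A|\ge2|B|$, it forces $\tau^2|A|\in[H/3,4H]$. The remaining values of $\ln\tau$ lie in an interval of length $\ln4$. So $\ln\tau$ is confined to a set of measure at most $\frac32\ln12+\ln4<6$. ∎

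Each disputed pair will now be awarded to one of the two preferences, as a rule to the one for which that pair is more often in dispute. A related weighting of disagreements occurs in Aaronson's relational adversary method [1].

**Theorem 2.** For all $n\ge1$ and $\varepsilon\le1/32$,

$$F\ge\tfrac12\min\{1,\ cpN\ln(2+n\varepsilon^2)\}.$$

This holds even if $u$ is convex.

*Proof.* Take $r=1$, $L=k=\lfloor(16\varepsilon)^{-2}\rfloor\ge4$ and $d=\lfloor n/k\rfloor$. If $d\le2$, then $n\varepsilon^2<1$ and Theorem 1 suffices. Suppose $d\ge3$. Then $d\ge2+n\varepsilon^2$ and $L\ge N/512$. All $b_i$ equal one number $b\ge8\varepsilon$, and $m_i=ba_i$.

Choose $a$ uniformly, and independently choose a uniform level $i\in\{1,\dots,L-1\}$. Put $a'_j=a_j$ for $j<i$, obtain $a'_i$ from $a_i$ by (7), and choose the later vectors afresh. The law of $(a,a')$ is symmetric, and $i$ is the first level at which $a$ and $a'$ differ.

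*Definition of $R_e$.* Fix a pair $x,y$, listed in lexicographic order. Its *depth* $I(a)$ is the first level at which at least one of the two points fails the test, or $L+1$ if there is no such level. If $I(a)\le L$, Lemma 2(a,b) shows that $u_a$ compares the pair exactly as $U_{I(a)}$ does.

If $u_a$ and $u_{a'}$ give the same answer, $R_e$ gives that answer. Otherwise both depths are at least $i$, and $R_e$ follows one of the two parameters according to these rules.

1. If the depths differ, follow the parameter with the greater depth.
2. If they are equal and exceed $i$, follow the parameter whose centre, $ba_i$ or $ba_i'$, is nearer to the set $\{x^{[i]},y^{[i]}\}$.
3. If both equal $i$, take the first of the affine functions $h_1,h_2,h_3$ below that has different signs at $a_i$ and $a_i'$. Follow the parameter at which its absolute value is **smaller**.

Ties go to the lexicographically smaller parameter.

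To define $h_1,h_2,h_3$, regard the $i$-th vector as a variable $s$ on the sphere. Then

$$U_i(x)=\max\{U_{i-1}(x),f_x(s)\},\qquad f_x(s)=\lambda_i(\|x^{[i]}-bs\|-b/4).$$

The numbers $U_{i-1}(x),U_{i-1}(y)\ge0$ are common to $a$ and $a'$. Given these, the sign of $U_i(x)-U_i(y)$ is determined by the signs of

$$f_x(s)-f_y(s),\qquad f_x(s)-U_{i-1}(y),\qquad f_y(s)-U_{i-1}(x).$$

On the sphere, $\|x^{[i]}-bs\|^2$ and $\|y^{[i]}-bs\|^2$ are affine in $s$. Comparing squares, we see that the three differences have the signs of three affine functions, which we take as $h_1,h_2,h_3$. In the situation of rule 3 the answers differ, so one of these signs differs.

Thus $R_e$ is a well-defined complete relation, symmetric in $a,a'$.

*Probability of an error.* Fix $a$ and the pair, and write $I=I(a)$. An error requires that $i\le I$ and that one of the rules selects $a'$. Let $V$ be the event that

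$$\|z-a_i'\|\le\min(1/2,\|z-a_i\|)\quad\text{for } z=x^{[i]}/b \text{ or } z=y^{[i]}/b .$$

By Lemma 3(a), $V$ has probability at most $4/J$ for each $i$.

Let $i=I$. If rule 1 selects $a'$, then a point that fails test $i$ of $a$ passes test $i$ of $a'$, so $V$ occurs. By Lemma 3(b), rule 3 selects $a'$ with probability at most $18/J$. This level contributes at most $22/J$.

Let $i<I$. If rule 1 selects $a'$, then $I\le L$ and $x$ passes tests $i+1,\dots,I$ of $a'$. This has probability at most $q^{I-i}$. If rule 2 selects $a'$, then $V$ occurs and $x$ passes tests $i+1,\dots,I-1$ of $a'$. This has probability at most $(4/J)q^{I-1-i}$.

Since $q\le\min\{1/2,1/J\}$, the sum over all $i$ is at most $22/J+2q+8/J\le32/J$. Given $a$, the error probability is therefore at most $32/((L-1)J)$.

*Separation of the solutions.* Now condition on the event $(a_L,a'_L)\le0$. This event is symmetric and has probability $1/2$ given $a$. The symmetry of the law is preserved, and the error probabilities at most double. On this event $\|m(a)-m(a')\|\ge\sqrt2\,b>2\varepsilon$, so by Lemma 2(c) the $\varepsilon$-optimal sets are disjoint. Lemma 1 applies with $p_1=128/(LJ)$. ∎

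## 4. STABILITY ANALYSIS

We now construct methods that satisfy the upper bounds in (2) and (3). The difficulty is that the bound $p$ applies only to pairs chosen independently of $R_e$. Once an error has influenced the search, later questions may fall where the DM is mostly wrong.

We therefore estimate each support functional very accurately and then add a random perturbation that masks the remaining error. The resulting trajectory is close in law to one that does not depend on $R_e$. This use of perturbations follows Saks and Zhou [18] and the theory of replicable algorithms [9]. The points at which the functionals are estimated are also perturbed, as in [14]. Put

$$\alpha=\frac1{100n^2},\qquad Q=[-\alpha,\alpha]^n,\qquad K=\frac{\sqrt n}{2\alpha}.$$

The uniform laws on $Q$ and on $Q+\zeta$ are at total variation distance at most $\|\zeta\|_1/(2\alpha)\le K\|\zeta\|$.

The first lemma takes the place of a smoothness assumption.

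**Lemma 4.** If $u\in\mathcal U$ and $y$ is uniform on $Q$, then for every fixed $\zeta$

$$E\|l(y+\zeta)-l(y)\|\le4\pi\sqrt{n\|\zeta\|/\alpha}.$$

*Proof.* For a vector $v\ne0$, let $S_v$ be the set of points $y$ with $u(y+v)>u(y)$ and $u(y-v)>u(y)$. Each progression $y+\mathbb Zv$ meets $S_v$ at most once, because by quasiconvexity each of two such points would be strictly better than the other. Send each point of $S_v\cap Q$ to the first point of its progression in $Q$. This is an injective piecewise translation into $Q\setminus(Q+v)$. Hence $P\{y\in S_v\}\le\|v\|_1/(2\alpha)$.

For $\Gamma>0$ and a standard Gaussian vector $\theta$, put

$$\Delta(y)=P_\theta\{(l(y),\theta)>0,\ u(y+\Gamma\theta)>u(y)\}.$$

By (1), the event in braces implies $y\in S_{\Gamma\theta}$. Thus $E\Delta(y)\le n\Gamma/(2\alpha)$. The same bound holds for $y+\zeta$.

Consider two points with $u(y)\le u(y')$, and let $\varphi$ be the angle between $l(y)$ and $l(y')$. The wedge $\{(l(y),\theta)>0>(l(y'),\theta)\}$ has probability $\varphi/(2\pi)$. If $\theta$ lies in it and $(l(y'),\theta)<-\|y-y'\|/\Gamma$, then (1) gives $u(y+\Gamma\theta)>u(y')\ge u(y)$. Therefore

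$$\varphi/(2\pi)\le\Delta(y)+\|y-y'\|/\Gamma .$$

Apply this to $y$ and $y+\zeta$ in the appropriate order. The required expectation is at most $2\pi(n\Gamma/\alpha+\|\zeta\|/\Gamma)$, and it remains to minimize over $\Gamma$. ∎

A candidate direction will be tested on pairs that it regards as almost indifferent, as in margin-based learning of half-spaces [2]. Let $\xi$ and $\theta$ be independent centred Gaussian vectors with covariance matrices $100nI$ and $I$. A *trial pair* is $(\xi-\theta/2,\ \xi+\theta/2)$. For a fixed complete relation with strict preference $\succ$, a unit vector $a$ and a width $0<h\le1$, define

$$\operatorname{err}(a,h)=P\big\{\xi+\theta/2\not\succ\xi-\theta/2\ \big|\ 0<(a,\theta)\le h\big\}.$$

We call the conditioning event the *band* of $a$. Its probability lies between $h/3$ and $2h/5$.

The next lemma explains the difference between (2) and (3). In general, each width separates only candidates at a comparable distance. For a transitive relation, one small width separates candidates at all larger distances. The two-step argument in part (b) resembles self-correction in the sense of [4].

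**Lemma 5.** Let $a,a'$ be unit vectors. Then $\operatorname{err}(a,h)+\operatorname{err}(a',h)>1/32$ in each of the following cases:

(a) $h\le\|a-a'\|\le2h$;

(b) $\|a-a'\|\ge20h$ and the relation is transitive.

*Proof.* (a) The variables $X=(a+a',\theta)/2$ and $Y=(a-a',\theta)/2$ are independent centred Gaussians. The standard deviation of $X$ is at most 1, and that of $Y$ lies in $[h/2,h]$. The event $\{|X|\le h/4,\ h/4<Y\le3h/4\}$ therefore has probability at least $(h/6)(1/13)$.

On this event, $\theta$ is in the band of $a$ and $-\theta$ is in the band of $a'$. The two candidates then predict opposite strict answers for the same two points, and at least one prediction is wrong. Since $\theta$ and $-\theta$ have the same law, the sum of the errors is at least $(h/78)/(2h/5)>1/32$.

(b) Put $\zeta=2h(a-a')/\|a-a'\|^2$. Then $(a,\zeta)=h$, $(a',\zeta)=-h$, $\|\zeta\|\le0.1$ and $h\le0.1$. Draw $\theta$ conditionally on the band of $a$, and consider the path

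$$\xi-\zeta/2\ \longrightarrow\ \xi-\zeta/2+\theta\ \longrightarrow\ \xi+\zeta/2 .$$

Its first step has midpoint $\xi+(\theta-\zeta)/2$ and increment $\theta$. Its second step has midpoint $\xi+\theta/2$ and increment $\zeta-\theta$.

We compare the law of each step with that of a trial pair conditioned on the band. Shifting a Gaussian vector of covariance $\sigma^2I$ by $v$ changes its law by at most $\|v\|/(2\sigma)$ in total variation. Since $E\|\theta\|\le\sqrt n$, each of the two midpoint shifts costs at most $0.03$. Replacing $\zeta-\theta$ by $\theta$ costs at most $\|\zeta\|/2\le0.05$ in the directions orthogonal to $a$. Along $a$ it costs at most $h^2/2\le0.005$, because the two densities on $(0,h)$ have ratio at least $e^{-h^2/2}$. The total is less than $1/8$.

If both steps are strict improvements, then by transitivity so is the whole path. Hence

$$P\{\xi+\zeta/2\not\succ\xi-\zeta/2\}\le2\operatorname{err}(a,h)+1/8 .$$

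The same argument with $a'$ and $-\zeta$ gives

$$P\{\xi-\zeta/2\not\succ\xi+\zeta/2\}\le2\operatorname{err}(a',h)+1/8 .$$

The left sides sum to at least 1, so the errors sum to at least $3/8$. ∎

**Lemma 6.** Let $R_e$ be a $p$-distortion of $u\in\mathcal U$, and let $y$ be uniform on $Q$ and independent of $R_e$. A procedure that does not know $u$, and uses a number of comparisons polynomial in $n$ and $1/p$, can produce a unit vector $\hat l$ with

$$E\min\{1,K\|\hat l-l(y)\|\}\le Cp\ln(2n).$$

For transitive distortions there is such a procedure with the bound $Cp$.

*Proof.* Let $\eta$ be the largest power of two not exceeding $p/K$, and let $\gamma=c\alpha\eta^8/n^3$ with $c$ small. Transfer $R_e$ to local coordinates by the map $z\mapsto y+\gamma z$, and let $\operatorname{err}$ refer to the transferred relation. A trial pair is thus shown to the DM as $y^\pm=y+\gamma(\xi\pm\theta/2)$.

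*The true direction has small error.* If $(l(y^+),\theta)>0$, then $u(y^+)<u(y^-)$ by (1). Hence the event

$$\{(l(y),\theta)>0,\ u(y^+)\ge u(y^-)\}$$

implies $0<(l(y),\theta)\le Z$, where $Z=\|l(y^+)-l(y)\|\,\|\theta\|$. Its probability is at most $t+EZ/t$ for every $t>0$, and so at most $2\sqrt{EZ}$. Lemma 4, applied for fixed $\xi,\theta$, gives $EZ\le C\sqrt{n^3\gamma/\alpha}$. With our choice of $\gamma$, the event has probability at most $\eta^2$.

The triple $(y,\xi,\theta)$ is independent of $R_e$. For each $h\ge\eta$ it follows that $E\operatorname{err}(l(y),h)\le p+3\eta\le2p$. By Markov's inequality,

$$P\{\operatorname{err}(l(y),h)>1/200\}\le400p . \tag{9}$$

*Sampling.* We use the uniform law of large numbers [7]: for a class of sets of VC dimension $V$ and $M$ independent samples, with probability at least $1-\eta$ all frequencies are within $C\sqrt{(V+\ln(1/\eta))/M}$ of their probabilities.

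Given $y$ and $R_e$, the events of interest are intersections of one fixed set with two half-spaces in $\theta$. Their VC dimension is $O(n)$. Ask $M=\lceil C(n+\ln(1/\eta))/\eta^2\rceil$ independent trial pairs, and divide the frequencies by the known band probabilities. Except with probability $\eta$, this estimates $\operatorname{err}(a,h)$ within $1/200$ simultaneously for all $a$ and all $h\in[\eta,1]$.

Call $a$ *accepted at width $h$* if its estimate is at most $1/100$. When the estimates are accurate, two candidates accepted at the same width have errors summing to at most $0.03<1/32$. They therefore satisfy neither hypothesis of Lemma 5. By (9), the probability that the estimates are accurate and $l(y)$ is rejected at a given width is at most $400p$.

*Transitive distortions.* Take for $\hat l$ any vector accepted at width $\eta$, or any unit vector if there is none. If the estimates are accurate and $l(y)$ is accepted, Lemma 5(b) gives $\|\hat l-l(y)\|<20\eta$. The required expectation is at most $\eta+400p+20K\eta\le Cp$.

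*General distortions.* Use the widths $1,\frac12,\frac14,\dots,\eta$. Take for $\hat l$ a vector accepted on the longest initial segment of this list. Suppose that the estimates are accurate and that $l(y)$ is accepted at the widths $1,\dots,2^{-j}$. Then so is $\hat l$, and Lemma 5(a) excludes every distance in $[2^{-j},2]$.

Consequently, if $l(y)$ is first rejected at width $2^{-j}$, then $\|\hat l-l(y)\|\le2^{1-j}$. If it is never rejected, the distance is less than $\eta$. The required expectation is at most

$$\eta+K\eta+400p\sum_{j\ge0}\min\{1,2^{1-j}K\}\le Cp\ln(2n).\qquad∎$$

We next describe an *ideal scheme*, which is given the support functionals. It is a perturbed form of the normalized subgradient method or of the method of centres of gravity (see [16]).

At step $s$ the scheme has a centre $\bar x^s$ and an invertible matrix $A_s$. It draws fresh independent vectors $y^s,\mu^s$, uniform on $Q$, and puts

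$$x^s=\bar x^s+A_sy^s,\qquad g^s=l^s+\mu^s. \tag{10}$$

Here $l^s$ is the unit vector along $A_s^{\mathsf T}l(x^s)$ if $x^s\in D$, and along $-A_s^{\mathsf T}x^s$ otherwise. The centres and matrices are chosen as follows.

- If $n\varepsilon^2\ge1$, then $A_s=I$, $\bar x^1=0$ and $\bar x^{s+1}=\bar x^s+\varepsilon g^s$.
- If $n\varepsilon^2<1$, then $\bar x^s$ is the mean and $A_s$ is the positive square root of the covariance matrix of the uniform law on a convex body $G_s$. Here $G_1=B(0,2)$ and
$$G_{s+1}=\{x\in G_s:\ (g^s,A_s^{-1}(x-\bar x^s))\ge-1/10\}.$$

In both cases $x^1\in D$. In the second case $G_{s+1}$ contains a neighbourhood of $\bar x^s$, so the scheme is well defined.

**Lemma 7.** There is a number $T\le CN$, depending only on $n$ and $\varepsilon$, such that for every $u\in\mathcal U$ and every run of the ideal scheme one of $x^1,\dots,x^T$ is $\varepsilon$-optimal.

*Proof.* Suppose that none of the first $T$ points is $\varepsilon$-optimal. Applying the definition to the best of those in $D$, we find a ball $B(z,\varepsilon)\subset D$ that is strictly better than all of those in $D$. By (1) for $x^s\in D$, and directly for $x^s\notin D$,

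$$(l^s,A_s^{-1}(x-x^s))\ge0\qquad\text{for } x\in B(z,\varepsilon),\ s\le T. \tag{11}$$

Let $n\varepsilon^2\ge1$. Then $\|y^s\|,\|\mu^s\|\le0.01\varepsilon$, and (11) gives $(l^s,z-x^s)\ge\varepsilon$. As long as $\|z-\bar x^s\|\le1$, we have $(g^s,z-\bar x^s)\ge0.98\varepsilon$, and hence

$$\|z-\bar x^{s+1}\|^2\le\|z-\bar x^s\|^2-\varepsilon^2/2 .$$

By induction, $T\le2/\varepsilon^2\le CN$.

Let $n\varepsilon^2<1$. We use three known facts about the uniform law on a convex body with mean zero and identity covariance:

- the body lies in $B(0,2n)$ [12];
- each half-space bounded by a hyperplane through $0$ has probability at least $1/e$ [13];
- each one-dimensional marginal has density at most 1 [13].

Suppose that $B(z,\varepsilon)\subset G_s$. For $x$ in this ball, (11) and the first fact give

$$(g^s,A_s^{-1}(x-\bar x^s))\ge-\alpha\sqrt n\,(1+2n)\ge-0.03 .$$

Thus every cut keeps the whole ball. Since $\|g^s\|\ge0.99$, the other two facts show that every cut removes a share of at least $1/e-1/9.9>1/4$ of the volume. Therefore

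$$\operatorname{vol}G_{T+1}\le(3/4)^T(9/\sqrt n)^n .$$

For a lower bound we follow Gluskin [8]. Every cutting half-space contains a slab of half-width $\varepsilon$ centred at $z$, and $G_1$ contains $z+[-\varepsilon,\varepsilon]^n$. So $G_{T+1}-z$ contains an intersection of $T+n$ symmetric slabs of half-width $\varepsilon$. By Šidák's inequality [20], the centred Gaussian measure of such an intersection is at least the product of the measures of the slabs.

Put $\beta=1+T/n$, and take the covariance $\sigma^2I$ with $\sigma=\varepsilon/\sqrt{2\ln2\beta}$. Each slab has measure at least $1-1/(2\beta)$, so the intersection has measure at least $2^{-n}$. The Gaussian density is at most $(2\pi\sigma^2)^{-n/2}$, so the volume is at least $\sigma^n$. The two bounds on the volume give

$$(4/3)^{T/n}\le\frac{9\sqrt{2\ln(2+2T/n)}}{\varepsilon\sqrt n},$$

and again $T\le CN$. In either case, any larger $T$ has the required property. ∎

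**Theorem 3.** For all $n\ge1$ and $\varepsilon\le1/32$,

$$F_{\rm tr}\le CpN,\qquad F\le CpN\ln(2n).$$

Both bounds are attained by methods whose number of comparisons is polynomial in $n$, $N$ and $1/p$.

*Proof.* Run $T$ steps of (10), with $T$ from Lemma 7. Whenever $x^s\in D$, replace $l^s$ by the estimate of Lemma 6 at $y^s$ for the function $y\mapsto u(\bar x^s+A_sy)$. This function belongs to $\mathcal U$, and $l^s$ is its support functional at $y^s$. After each step retain only $y^s$ and $g^s$, and discard the answers and $\mu^s$. Finally, go through the points $x^s\in D$, compare each with the best so far, and return the winner.

First suppose that all $T$ steps are ideal. Then the points $x^s$ are independent of $R_e$. So are the at most $T$ pairs that the final selection would use if all its answers were correct. With probability at least $1-Tp$, the relation $R_e$ answers these pairs correctly. In that case the output is $\varepsilon$-optimal by Lemma 7.

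Now let $M_s$ be the process whose first $s$ steps are ideal and whose remaining steps use the estimates. Our method is $M_0$, and we have just treated $M_T$. The processes $M_{s-1}$ and $M_s$ differ only at step $s$. Their common history before that step is ideal, and therefore independent of $R_e$. Hence Lemma 6 applies conditionally on this history.

Given $R_e$, the history, $y^s$ and the trial pairs, the vector $g^s$ is uniform on $\hat l+Q$ in one process and on $l^s+Q$ in the other. (If $x^s\notin D$, the two steps coincide.) Everything afterwards depends on this step only through $y^s$ and $g^s$. The two probabilities of failure therefore differ by at most the expectation bounded in Lemma 6.

Summing over $s$, we bound the failure probability by $T(p+Cp)$ for transitive distortions, and by $T(p+Cp\ln2n)$ in general. ∎

Theorems 1–3 establish (2) and (3). For $n\ge\varepsilon^{-3}$ we have $\ln(2+n\varepsilon^2)\ge\frac13\ln n$ and $N\ge\varepsilon^{-2}\ln2$, so the order of $F$ is determined in this range.

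Three limitations should be noted.

- For nontransitive distortions, the two sides of (3) differ by the factor $\ln(2n)/\ln(2+n\varepsilon^2)$, which is unbounded when $n\varepsilon^2\le n^{o(1)}$. We have not closed this gap.
- Theorem 3 bounds the number of questions. We do not claim a polynomial running time for the choice of $\hat l$.
- Theorems 1 and 2 concern accuracy measured through the preference relation. Since the weights $\lambda_i$ decrease rapidly, they give no comparable lower bound on the error in the values of $u$.
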